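# The Geometric Semantics of Concept Interpolation is Highly Undecidable with Boolean Connectives or in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a geometric semantics, the natural concepts of an ontology are convex regions of a Euclidean space, and the concept between two concepts is their convex hull. Ibáñez-García, Gutiérrez-Basulto and Schockaert used this semantics to add interpolation to the description logic $\mathcal{EL}$. They left the dimension unconstrained, and left more expressive logics for future work. We determine what happens when either choice is changed. Concept subsumption is $\Pi^1_1$-complete if the Boolean connectives are added, and also if the language is unchanged but the dimension is fixed to any $m\ge3$. Neither setting therefore admits a sound and complete effective calculus. In fixed dimension, intersection and disjointness alone suffice: deciding whether non-empty convex subsets of $\mathbb R^3$ can satisfy given Horn rules is $\Sigma^1_1$-complete, and it remains undecidable for closed sets, open sets and polytopes. The same construction shows that it is undecidable whether a combinatorial code is open convex, or closed convex, when the dimension is free or fixed to any $m\geq 3$.

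## 1 Introduction

Convex regions link ontologies to vector representations. In the theory of conceptual spaces, convexity is the mark of a natural concept (Gärdenfors 2000). In work on ontology embeddings, concepts are convex regions and axioms are spatial constraints between them (Gutiérrez-Basulto and Schockaert 2018). Ibáñez-García et al. (2020) turned this view into a logic. Their language $\mathcal{EL}^{\bowtie}$ has a concept $A\bowtie B$, interpreted as the convex hull of $A$ and $B$, which inherits every natural property that $A$ and $B$ share. They proved that subsumption is PSpace-hard in the presence of so-called non-interference assertions.

Two questions determine how far this programme can go. First, those authors favour the geometric semantics partly because it extends to logics that can express disjointness, but they do not analyse such logics. Does it support reasoning in a standard Boolean logic such as $\mathcal{ALC}$? Second, their models may have any finite dimension, whereas a conceptual space or an embedding has a particular one. What can be decided once the dimension is known?

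To see why these changes matter, consider the following axioms:

$$\begin{gathered}\textit{Mouse}\sqsubseteq \textit{Animal}\sqcap\neg\textit{Large}\qquad \textit{Whale}\sqsubseteq \textit{Animal}\sqcap\neg\textit{Small}\\ \textit{Animal}\sqsubseteq\textit{Small}\sqcup\textit{Large}\qquad \textit{Small}\sqcap\textit{Large}\sqsubseteq\textit{Medium}\end{gathered}$$

If all regions are closed and convex, then *every* segment from a mouse to a whale passes through *Medium*. An axiom $\textit{Medium}\sqsubseteq\textit{Mouse}\bowtie\textit{Whale}$ says something different: each medium-sized object lies on *some* such segment. We call a statement of the first kind a *crossing assertion*. We show that a few crossing assertions place a coordinate system inside every model, after which convexity and intersection can simulate arbitrary computations.

This leads to three results. None of the lower bounds uses roles or non-interference assertions.

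- For each fixed dimension $m\ge 3$, subsumption in $\mathcal{EL}^{\bowtie}$ is $\Pi^1_1$-complete. Satisfiability of Horn TBoxes, which use only conjunction and $\bot$ over non-empty convex concepts, is $\Sigma^1_1$-complete (Theorems 1 and 2).
- With the dimension free, subsumption in the Boolean extension $\mathcal{ALC}^{\bowtie}$ is $\Pi^1_1$-complete (Theorem 3).
- For closed regions, open regions or polytopes, the Boolean extension is undecidable even without $\bowtie$, in free dimension or any fixed dimension $m\ge3$ (Theorem 4). It follows that no algorithm recognizes open or closed convex codes.

Proofs that are omitted from the main text are given in full in the appendix.

## 2 Background

**Syntax.** We use concept names $A$, some of which are *natural* concept names $A'$, and role names $r$. Concepts $C,D$ and natural concepts $N,N'$ of $\mathcal{EL}^{\bowtie}$ are given by

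$$C,D:=\top\mid A\mid C\sqcap D\mid\exists r.C\mid N\qquad\quad N,N':=A'\mid N\sqcap N'\mid N\bowtie N'.$$

The logic $\mathcal{ALC}^{\bowtie}$ also allows the concepts $\bot$, $\neg C$ and $C\sqcup D$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. We call it *Horn* if each inclusion has the form $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$ or $A_1\sqcap\dots\sqcap A_n\sqsubseteq\bot$, where $n\ge1$ and all names are natural.

**Semantics.** An *$m$-dimensional interpretation* is a classical interpretation with domain $\mathbb R^m$ in which every natural concept name denotes a non-empty convex set. The concept $N\bowtie N'$ denotes $\operatorname{conv}(N\cup N')$. We use the same symbol for a concept and its region. Models, satisfiability and subsumption are defined as usual, either for a *fixed* $m$ or with the dimension *free*, that is, ranging over all finite $m$. A model is *closed*, *open* or *polytopal* if all natural concept names denote regions of that kind.

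Ibáñez-García et al. also equip interpretations with maps that write each point of $A\bowtie B$ as a combination of a point of $A$ and a point of $B$. These maps exist exactly when the natural names are all non-empty or all empty. They play no other role in the absence of non-interference assertions, and the all-empty case does not affect the reductions for Theorems 2 and 3.

**Degrees of undecidability.** A set is $\Sigma^0_1$ if it is recursively enumerable. It is $\Sigma^1_1$ if it is defined by an existential quantifier over functions $\mathbb N\to\mathbb N$ followed by an arithmetical formula. The complements of $\Sigma^1_1$ sets form the class $\Pi^1_1$. A $\Pi^1_1$-hard set is not arithmetical, and in particular not recursively enumerable (Rogers 1967).

## 3 Crossing Assertions

**Definition 1.** For natural concept names $A,U,B$, an interpretation satisfies the *crossing assertion* $\mathsf{cr}(A,U,B)$ if for all $a\in A$ and $b\in B$ there is $\lambda\in(0,1)$ with $(1-\lambda)a+\lambda b\in U$.

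We give three TBoxes that enforce $\mathsf{cr}(A,U,B)$. In each, all names other than $A,U,B$ are fresh and natural.

**Using the dimension.** Let $\mathcal P=\{A,B,F_1,\dots,F_m\}$. The Horn TBox $\mathsf{Rad}_m$ has a name $K_I$ for each non-empty proper subset $I$ of $\mathcal P$. It contains $X\sqsubseteq K_I$ for $X\in I$, the inclusion

$$K_{\{A,B\}}\sqcap K_{\{F_1,\dots,F_m\}}\sqsubseteq U,$$

and $K_I\sqcap K_{\mathcal P\setminus I}\sqsubseteq\bot$ for every other partition of $\mathcal P$ into two parts.

**Using connectedness.** The TBox $\mathsf{Con}$ follows the example from the introduction:

$$\begin{gathered}A\sqsubseteq L\qquad B\sqsubseteq R\qquad L\sqsubseteq K\qquad R\sqsubseteq K\qquad K\sqsubseteq L\sqcup R\\ A\sqcap R\sqsubseteq\bot\qquad B\sqcap L\sqsubseteq\bot\qquad L\sqcap R\sqsubseteq U\end{gathered}$$

**Using betweenness.** For arbitrary convex regions $\mathsf{Con}$ is too weak, since a segment can be split into two disjoint convex parts. The TBox $\mathsf{Bet}$ repairs this:

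$$\begin{gathered}\top\sqsubseteq F\sqcup F'\qquad F\sqcap F'\sqsubseteq\bot\qquad \top\sqsubseteq G\sqcup G'\qquad G\sqcap G'\sqsubseteq\bot\\ \top\sqsubseteq(F\bowtie D)\sqcup(D\bowtie G)\qquad (F\bowtie D)\sqcap(D\bowtie G)\sqsubseteq D\qquad D\sqsubseteq F'\sqcap G'\\ A\sqsubseteq F'\sqcap(F\bowtie D)\qquad B\sqsubseteq G'\sqcap(D\bowtie G)\\ A\sqcap D\sqsubseteq\bot\qquad B\sqcap D\sqsubseteq\bot\qquad U\equiv D\sqcap(A\bowtie B)\end{gathered}$$

Intuitively, $D$ is a hyperplane, and $F$ and $G$ are half-spaces at a positive distance on either side of it.

**Lemma 1.** *The assertion $\mathsf{cr}(A,U,B)$ holds in (1) every $m$-dimensional model of $\mathsf{Rad}_m$, (2) every closed or open model of $\mathsf{Con}$, and (3) every model of $\mathsf{Bet}$.*

Conversely, the three TBoxes allow $A$, $U$ and $B$ to be as small as possible.

**Lemma 2.** *Let $a\ne b$ be points of $\mathbb R^m$, and let $u$ lie strictly between them.*

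1. *The assignment $A=\{a\}$, $U=\{u\}$, $B=\{b\}$ extends to a model of each of the three TBoxes. For $\mathsf{Rad}_m$ and $\mathsf{Con}$, the model can be taken polytopal.*
2. *Let $O$ be a neighbourhood of $u$. All sufficiently small open convex neighbourhoods $A$ of $a$ and $B$ of $b$ extend to open models of $\mathsf{Rad}_m$ and of $\mathsf{Con}$ with $u\in U\subseteq O$.*

## 4 Computing with Convex Regions

We first introduce constraints on planar convex sets that may refer to coordinates. We then translate them into TBoxes and use them to simulate machines.

### 4.1 Planar Systems

Let $W$ be the triangle whose points are the rays of the cone $\mathbb R^3_{\ge0}$. We write $(x,y)$ for the ray through $(1,x,y)$. Thus $W$ is the non-negative quadrant together with a segment at infinity, whose ends $\infty_x$ and $\infty_y$ are the rays through $(0,1,0)$ and $(0,0,1)$. Points and segments count as polygons.

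**Definition 2.** A *planar system* is a finite set of constraints of the following forms, where $Z$ is a variable:

- *rules* $T(X_1\cap\dots\cap X_n)\cap W\subseteq Z$, where each $X_i$ is a variable or a rational polygon in $W$, and $T$ is a rational lower triangular $3\times3$ matrix with positive diagonal;
- *prohibitions* $Z\cap Q=\emptyset$, where $Q\subseteq W$ is a rational polygon;
- *choices* "$Z$ meets the open segment $(p,q)$", where $p\neq q$ are rational points of $W$.

A *solution* assigns convex subsets of $W$ to the variables so that all constraints hold. It is *strict* if these sets are compact with non-empty interior, and every rule and choice still holds when its target $Z$ is replaced by the interior of $Z$. Interiors are taken relative to $W$.

### 4.2 From Planar Systems to TBoxes

Three crossing assertions $\mathsf{cr}(A,D_i,B_i)$ provide a tetrahedron with a marked point on each of the three edges at one vertex. From these seven points, hulls and intersections generate every rational point of an open set. Each matrix $T$ can then be realized by four central projections between planes, and each projection is a hull followed by an intersection.

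The regions of an arbitrary model may be much larger than intended. This does no harm, because Horn inclusions remain true when the model is pulled back to the tetrahedron.

**Proposition 1.** *From a planar system $\mathcal S$ one can compute a Horn TBox with crossing assertions, $\mathcal T_{\mathcal S}$, with the following properties. Write $\mathcal T_{\mathcal S}[\mathsf G]$ for the result of replacing each crossing assertion by a copy of $\mathsf G$, and let $m\ge3$.*

1. *If $\mathcal T_{\mathcal S}$ has a model in some dimension, then $\mathcal S$ has a solution.*
2. *If $\mathcal S$ has a solution by non-empty sets, then $\mathcal T_{\mathcal S}[\mathsf G]$ has an $m$-dimensional model for each $\mathsf G\in\{\mathsf{Rad}_m,\mathsf{Con},\mathsf{Bet}\}$.*
3. *If $\mathcal S$ has a strict solution, then $\mathcal T_{\mathcal S}[\mathsf{Rad}_m]$ and $\mathcal T_{\mathcal S}[\mathsf{Con}]$ have both polytopal and open $m$-dimensional models.*

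### 4.3 From Machines to Planar Systems

We use the arithmetical form of counter machines due to Minsky (1967) and Conway (1972), with one input bit per step.

**Definition 3.** A *Conway system* $\Gamma=(k,c_0,\alpha)$ consists of positive integers $k,c_0$ and a partial map $\alpha$ from $\{0,\dots,k-1\}\times\{0,1\}$ to the rationals $\ge9$, such that $\alpha(j,d)\,c$ is an integer whenever $c\equiv j\pmod k$. Its *run* on the bits $d_0d_1\dots$ is given by $c_{t+1}=\alpha(c_t\bmod k,\,d_t)\,c_t$, for as long as this is defined. The system *halts* if its run on $00\dots$ is finite. It is *recurrent* if it has an infinite run on some input with infinitely many ones.

**Lemma 3.** *For Conway systems, halting is $\Sigma^0_1$-hard and recurrence is $\Sigma^1_1$-hard.*

We represent a number $x$ by the point $P_x=(x,x^2)$, so that taking convex hulls creates no new numbers. Let $h(x,y)=y-x^2$ be the *height* of a point above the parabola. For rationals $a>0$ and $b$, put

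$$T_{a,b}(x,y)=(ax+b,\ a^2y+2abx+b^2).$$

The matrix of this map is of the kind allowed in rules. It sends $P_x$ to $P_{ax+b}$ and multiplies heights by $a^2$. In the systems below we omit "$\cap W$" and identity matrices, and a union on the left abbreviates several rules.

**Halting.** The system $\mathcal S_{\rm halt}(\Gamma)$ is as follows. Indices of $G$ are taken modulo $k$, $d$ ranges over $\{0,1\}$, and (H3) has a rule for each $j$ with $\alpha(j,0)$ defined.

- (H1) $V$ meets $(P_0,\infty_x)$ and $(P_0,\infty_y)$; $\ V\cup\{P_0\}\subseteq R$; $\ V\cup\{\infty_x,\infty_y\}\subseteq R'$.
- (H2) $P_1\in G_1$; $\ T_{2,d}(G_j\cap R)\subseteq G_{2j+d}$.
- (H3) $P_{c_0}\in S$; $\ T_{\alpha(j,0),0}(S\cap G_j\cap R)\subseteq S$.
- (H4) $S\cap R'\subseteq Y$; $\ T_{1,-1}(Y\cap\{x\ge1\})\subseteq Y$; $\ P_1\notin Y$.

Here $\{x\ge1\}$ is the triangle with vertices $(1,0),\infty_x,\infty_y$. Intuitively, (H1) guesses a bound, (H2) computes residues, (H3) runs $\Gamma$, and (H4) forbids the run to exceed the bound.

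**Proposition 2.** *If $\mathcal S_{\rm halt}(\Gamma)$ has a solution, then $\Gamma$ halts. If $\Gamma$ halts, then $\mathcal S_{\rm halt}(\Gamma)$ has a strict solution.*

**Recurrence.** Fix an integer $\mu\ge9$ that bounds $\alpha$, and put $M=\mu+2$, $K=Mk$, $\sigma=1/16$ and $\rho=5/16$. Let $s$ range over the multiples of $1/2$ in $[1,K+1)$. Call $s$ *admissible* if $s\equiv Mj+d\pmod K$ for some $(j,d)$ in the domain of $\alpha$. This pair is then unique.

Let $\Delta_s$ be the triangle whose vertices have abscissae $s-\rho,\ s,\ s+\rho$ and heights $\sigma^2,\ \sigma^2-\rho^2,\ \sigma^2$. Let $\Delta$ be the triangle with vertices $P_0$, $P_\sigma$ and $(\sigma/2,0)$. The system $\mathcal S_{\rm rec}(\Gamma)$ is as follows.

- (R1) $V_1$ meets $(P_0,(1,0))$; $\ \infty_y\in V_1$; $\ (V_1\cap[P_0,P_1])\cup\{\infty_x\}\subseteq V_2$; $\ (V_2\cap[(1,0),P_1])\cup\{P_0\}\subseteq V_3$; $\ T_{2,Mc_0}(V_1\cap V_3)\subseteq S$.
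- (R2) $\Delta_s\subseteq G_s$; $\ T_{1,K}(G_s)\subseteq G_s$.
- (R3) $T_{a,-ad}(S\cap G_s)\subseteq S$ for admissible $s$, where $a=\alpha(j,d)$; $\ S\cap G_s\subseteq Y$ for all other $s$.
- (R4) $T_{1,-\sigma}(Y)\subseteq Y$; $\ Y\cap\Delta=\emptyset$.
- (R5) $S\subseteq Y'$; $\ T_{1,-1}(Y')\subseteq Y'$; $\ P_0\notin Y'$.

Now (R1) guesses a real number. A configuration is a number $Mc+d+\xi$, where the small remainder $\xi$ stores all future input bits. Each step magnifies $\xi$ and exposes the next bit. By (R5) the remainder never vanishes, so another one must always follow.

**Proposition 3.** *If $\mathcal S_{\rm rec}(\Gamma)$ has a solution, then $\Gamma$ is recurrent. If $\Gamma$ is recurrent, then $\mathcal S_{\rm rec}(\Gamma)$ has a solution by non-empty sets.*

## 5 Complexity of Reasoning with Convex Concepts

We begin with an upper bound. It requires an argument, because a convex set need not be Borel and so cannot in general be described by countably many numbers.

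**Proposition 4.** *Non-subsumption in $\mathcal{ALC}^{\bowtie}$ is in $\Sigma^1_1$, in fixed and in free dimension. Over polytopal models it is in $\Sigma^0_1$.*

### 5.1 Reasoning in Fixed Dimension

**Theorem 1.** *Let $m\ge3$. Deciding whether a Horn TBox has an $m$-dimensional model is $\Sigma^1_1$-complete. The problem is $\Sigma^0_1$-hard for closed models and for open models, and $\Sigma^0_1$-complete for polytopal models.*

*Proof.* Take $\mathcal S=\mathcal S_{\rm rec}(\Gamma)$. By Lemma 1 and Propositions 1 and 3, the Horn TBox $\mathcal T_{\mathcal S}[\mathsf{Rad}_m]$ has an $m$-dimensional model iff $\Gamma$ is recurrent. For $\mathcal S=\mathcal S_{\rm halt}(\Gamma)$, Proposition 2 shows likewise that it has polytopal and open $m$-dimensional models if $\Gamma$ halts, and no $m$-dimensional model otherwise. Now apply Lemma 3 and Proposition 4. ∎

In free dimension the same problem is easy. A finite classical model of a Horn TBox, with all names non-empty, becomes a geometric one by placing its elements at the vertices of a simplex and taking hulls (cf. Gutiérrez-Basulto and Schockaert 2018). Also, a model of a Horn TBox remains a model in any larger space. This gives the following.

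**Corollary 1.** *The least dimension in which a satisfiable Horn TBox has a model is not computable.*

The language $\mathcal{EL}^{\bowtie}$ has no $\bot$, but in fixed dimension betweenness can replace it. The argument is that of Bergman (2005, Lemma 3).

**Theorem 2.** *For each $m\ge3$, concept subsumption in $\mathcal{EL}^{\bowtie}$ over $m$-dimensional models is $\Pi^1_1$-complete, even without roles.*

*Proof.* Given a Horn TBox $\mathcal T$, take fresh natural names $Y_0,\dots,Y_m$ and a fresh non-natural name $C$. Replace $\bot$ by $Y_0\sqcap Y_1$. For each $i$, add an inclusion saying that the $\bowtie$ of all $Y_j$ with $j\ne i$ is contained in $C$. We claim that $Y_0\bowtie\dots\bowtie Y_m\sqsubseteq C$ fails in some $m$-dimensional model of the new TBox iff $\mathcal T$ has an $m$-dimensional model.

Given a model of $\mathcal T$, let the $Y_i$ be the vertices of an $m$-simplex and let $C$ be its boundary. Conversely, let $p\notin C$ lie in the hull of the $Y_i$, and suppose that $z\in Y_0\cap Y_1$. By Carathéodory's theorem with one prescribed point, $p$ is a convex combination of $z$ and $m$ points of $\bigcup_iY_i$. Some $Y_i$ is needed neither for these $m$ points nor for $z$, so $p\in C$, a contradiction. Hence $Y_0\cap Y_1=\emptyset$, and $\mathcal T$ holds.Theorem 1 now gives hardness, and Proposition 4 gives membership. ∎

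### 5.2 Reasoning with Boolean Connectives

**Theorem 3.** *With the dimension free, concept subsumption in $\mathcal{ALC}^{\bowtie}$ is $\Pi^1_1$-complete, even without roles.*

*Proof.* Take $\mathcal S=\mathcal S_{\rm rec}(\Gamma)$. By Lemma 1 and Propositions 1 and 3, the TBox $\mathcal T_{\mathcal S}[\mathsf{Bet}]$ entails $\top\sqsubseteq\bot$ iff $\Gamma$ is not recurrent. Apply Lemma 3 and Proposition 4. ∎

Restricting to well-behaved regions does not restore decidability. In fact it makes betweenness unnecessary.

**Theorem 4.** *Consider Horn TBoxes extended with inclusions $K\sqsubseteq L\sqcup R$ between natural names. Satisfiability is $\Sigma^0_1$-hard for closed models and for open models, and $\Sigma^0_1$-complete for polytopal models. This holds in free dimension and in each fixed dimension $m\ge3$.*

*Proof.* Take $\mathcal S=\mathcal S_{\rm halt}(\Gamma)$. If $\Gamma$ halts, then $\mathcal T_{\mathcal S}[\mathsf{Con}]$ has polytopal and open models in every dimension $m\geq3$, by Propositions 1 and 2. Otherwise, by the same results and Lemma 1, it has no closed or open model in any dimension. Apply Lemma 3 and Proposition 4. ∎

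The *code* of sets $U_1,\dots,U_n\subseteq\mathbb R^m$ is the family $\{\{i: p\in U_i\}: p\in\mathbb R^m\}$. A family of subsets of $\{1,\dots,n\}$ is *open convex* (*closed convex*) if it is the code of open (closed) convex sets.

**Corollary 2.** *It is undecidable whether a code is open convex, and undecidable whether it is closed convex, in free dimension and in each fixed dimension $m\ge3$.*

*Proof.* Whether regions form a model of a TBox as in Theorem 4 depends only on their code. We can list the finitely many codes that qualify. An algorithm for recognizing convex codes would therefore decide satisfiability. ∎

Both problems are decidable for $m=2$ (Bukh and Jeffs 2023), so three is the exact threshold in Corollary 2.

## 6 Related Work

Earlier work on qualitative reasoning about convex regions obtained decidable problems or lower bounds within the decidable range. Davis, Gotts and Cohn (1999) showed that planar networks of topological and convexity constraints are equivalent to the existential theory of the reals, $\exists\mathbb R$. Schockaert and Li (2013; 2018) added betweenness to region connection calculi, obtaining a polynomial fragment and PSpace-hardness in general. The PSpace lower bound of Ibáñez-García et al. (2020) concerns $\mathcal{EL}^{\bowtie}$ in free dimension, a case on which our lower bounds do not bear.

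Undecidability is known for full first-order theories of convex sets (Grzegorczyk 1951; Tressl 2016), whereas our formulas do not quantify over regions. It is also known for quantifier-free constraints on connected regions (Kontchakov et al. 2011) and on linear subspaces (Herrmann, Tsukamoto and Ziegler 2016). Neither connectedness of arbitrary regions nor being a subspace is a primitive of our languages.

Convex codes were introduced in mathematical neuroscience (Curto et al. 2013). Kunin, Lienkaemper and Rosen (2023) proved that recognizing them is $\exists\mathbb R$-hard. Chen, Frick and Shiu (2019) proved undecidability for a relaxation in which intersections need only be empty or contractible. The decidability of convexity itself was left open by these works and by Bukh and Jeffs (2023). Some topological restriction is needed in Corollary 2, since arbitrary convex sets realize every code in a suitable ambient set (Franke and Muthiah 2018). If only emptiness and non-emptiness of intersections are prescribed, realizability in fixed dimension is in $\exists\mathbb R$ (see Schnider and Weber 2023). Theorem 1 shows the effect of also prescribing inclusions.

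Several of our tools adapt known ideas. Generating rational points from a frame goes back to Möbius and von Staudt, although we can only intersect segments and cannot extend them. Monniaux (2019) placed a computation on a parabola to prove that the existence of polyhedral invariants is undecidable for programs with a non-linear guard. Storing an oracle in the digits of a real number is familiar from analog computation (Siegelmann and Sontag 1994). Lemma 5 in the appendix is in the spirit of Lawrence and Morris (2009).

## 7 Conclusions and Future Work

We have shown that reasoning under the geometric semantics of interpolation becomes $\Pi^1_1$-complete when the Boolean connectives are added, or when the dimension is fixed to any $m\ge3$. Both effects have a common cause, the ability to enforce crossing assertions. For closed regions, open regions and polytopes, crossing assertions already make logics without betweenness undecidable. Exact reasoning in these settings therefore calls for further restrictions, such as regions with boundedly many parameters.

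Two questions remain. We do not know whether $\mathcal{EL}^{\bowtie}$ or $\mathcal{ALC}^{\bowtie}$ is decidable in the plane, since our projections need a third dimension. We have also not determined the exact degree of undecidability for closed or open regions.

---

# Appendix

We repeatedly use the following consequence of compactness.

$(\ast)$ *Let $X,Y$ be compact. If $X'$ and $Y'$ lie in sufficiently small neighbourhoods of $X$ and $Y$, then $X'\cap Y'$ and $\operatorname{conv}(X'\cup Y')$ lie in any prescribed neighbourhoods of $X\cap Y$ and $\operatorname{conv}(X\cup Y)$. In particular, $X'\cap Y'$ is then empty if $X\cap Y$ is.*

## Proofs for Section 3

**Proof of Lemma 1.** (1) Take $a\in A$, $b\in B$ and $f_i\in F_i$. By Radon's theorem, these $m+2$ points split into two parts whose hulls meet. The TBox forbids every split except $\{a,b\}$ against $\{f_1,\dots,f_m\}$, so the common point lies in $[a,b]\cap U$. It is not $a$, since $K_{\{A\}}$ and $K_{\mathcal P\setminus\{A\}}$ are disjoint. For the same reason it is not $b$.

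(2) The segment $[a,b]$ lies in $K\subseteq L\cup R$ and meets both $L$ and $R$. These sets are both closed or both open, so the segment meets $L\cap R\subseteq U$. Neither endpoint lies in $L\cap R$.

(3) Write $L=F\bowtie D$ and $R=D\bowtie G$. Then $L\cup R=\mathbb R^m$ and $L\cap R=D$. Hence $F\cap G$, $A\cap R$ and $B\cap L$ are empty, and $A,B,D\subseteq F'\cap G'$.

Let $E$ be the affine hull of $F'\cap G'$. Suppose that a point of $E\setminus D$ is a convex combination of $f\in F$ and $d\in D$. Then $f$ has positive weight, so $f\in E$. Thus $L\cap E=\operatorname{conv}((F\cap E)\cup D)$, and $F\cap E\ne\emptyset$ because $A\subseteq L\setminus D$. The same holds for $R$ and $G$. From now on we work inside $E$.

Both $F$ and its complement are non-empty and convex. So there are a non-constant affine function $\ell$ and a number $t_F$ with

$$\{\ell<t_F\}\subseteq F\subseteq\{\ell\le t_F\}.$$

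Likewise $G$ lies between an open half-space and its closure. As $G$ misses $F$, this half-space is $\{\ell>t_G\}$ for some $t_G\ge t_F$. The set $F'\cap G'$ spans $E$ and lies in $\{t_F\le\ell\le t_G\}$, so $t_F<t_G$.

Let $s=\inf\ell(D)$ and $t=\sup\ell(D)$. If $\ell(z)<\ell(d)$ for some $d\in D$, then the ray from $d$ through $z$ enters $F$, so $z\in L$. Thus $\{\ell<t\}\subseteq L$, and symmetrically $\{\ell>s\}\subseteq R$. It follows that $\ell\le s$ on $A$ and $\ell\ge t$ on $B$. If $s<t$, every segment from $A$ to $B$ meets $\{s<\ell<t\}\subseteq D$.

Suppose that $s=t$. At least one of $t_F<s$ and $s<t_G$ holds. Assume the first. Then $L\cap\{\ell=s\}=D$, so $\ell<s$ on $A$. Since $U\ne\emptyset$, some point of $D$ lies strictly between some $a\in A$ and $b\in B$. This forces $\ell(b)>s$, and hence $s<t_G$. By symmetry, both inequalities hold in either case. So $L$ and $R$ both meet $\{\ell=s\}$ exactly in $D$. As they cover it, $D=\{\ell=s\}$, and again every segment from $A$ to $B$ meets $D$.

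In both cases the meeting point is not an endpoint, and it lies in $D\cap(A\bowtie B)=U$. ∎

**Proof of Lemma 2.** Choose an affine function $\ell$ with $\ell(a)<0=\ell(u)<\ell(b)$.

(1) For $\mathsf{Rad}_m$, let the $F_i$ be the vertices of an $(m-1)$-simplex in $\{\ell=0\}$ with barycentre $u$. Let each $K_I$ be the hull of its points. Up to scale, the $m+2$ points have a single affine dependence, which is positive on $a,b$ and negative on the others. So all other pairs of hulls are disjoint.

For $\mathsf{Con}$, take $L=[a,u]$, $R=[u,b]$ and $K=[a,b]$. For $\mathsf{Bet}$, take $D=\{\ell=0\}$, $F=\{\ell<\ell(a)\}$ and $G=\{\ell>\ell(b)\}$, with $F',G'$ their complements.

(2) For $\mathsf{Rad}_m$, replace the $F_i$ by small open balls, take hulls as before, and let $U=K_{\{A,B\}}\cap K_{\{F_1,\dots,F_m\}}$. For $\mathsf{Con}$, take a small $\tau>0$ and put

$$K=\operatorname{conv}(A\cup B),\quad L=K\cap\{\ell<\tau\},\quad R=K\cap\{\ell>-\tau\},\quad U=L\cap R.$$

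In both cases $(\ast)$ gives the claim. ∎

## Proofs for Section 4

Let $\Omega$ be the tetrahedron whose points are the rays of $\mathbb R^4_{\ge0}$. Write $a,b_1,b_2,b_3$ for the basis vectors and put $d_i=a+b_i$. A point is *constructible* if its singleton can be obtained from these seven points by convex hulls and non-empty intersections.

**Lemma 4.** *There is a non-empty open convex cone $\Theta\subseteq\mathbb R^4_{>0}$, given by rational inequalities, whose rational rays are all effectively constructible.*

*Proof.* Suppose that $z=pd_i+qd_j$ is constructible, where $i\neq j$ and $q>0$. The point

$$z'=z+qb_i=(p+q)d_i+qb_j$$

is the intersection of $[z,b_i]$ and $[d_i,b_j]$. Next, $z'+qa=(p+q)d_i+qd_j$ is the intersection of $[z',a]$ and $[d_i,d_j]$. In each case the two segments lie on different lines. So we can pass from $(p,q)$ to $(p+q,q)$, and symmetrically to $(p,p+q)$. By Euclid's algorithm, every rational point of $[d_i,d_j]$ is constructible. Every rational interior point of the triangle $d_1d_2d_3$ is then the intersection of two constructible segments from its vertices.

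For $z=z_0a+\sum_iz_ib_i$, put $t=z_1+z_2+z_3-z_0$. Define $\Theta$ by $0<t<z_1$, $t<z_2$ and $z_3>0$. It contains $(5,2,2,2)$. For $z\in\Theta$, both $z-tb_1$ and $z-tb_2$ are interior to the triangle $d_1d_2d_3$. Finally, $z$ is the intersection of $[z-tb_1,b_1]$ and $[z-tb_2,b_2]$. ∎

**Proof of Proposition 1.**

*Realizing a matrix.* Consider a rule with matrix $T$. Since $T$ acts on rays, we may rescale it so that its diagonal entries exceed $1$. Let $e_1,e_2,e_3$ be the basis of $\mathbb R^3$. Define vectors and linear forms by

$$\begin{aligned}v_i&=(Te_i-e_i,\,-1),& f_i(z)&=z_i\qquad(i=1,2,3),\\ v_4&=(0,0,0,1),& f_4(z)&=z_1+z_2+z_3.\end{aligned}$$

Define linear maps $\mathbb R^3\to\mathbb R^4$ by $E_0z=(z,0)$ and $E_iz=E_{i-1}z+f_i(z)v_i$. Then $E_4z=(Tz,0)$.

We claim that $v_i\notin\operatorname{im}E_i$. This is clear for $i=4$. For $i\le3$ we have $v_i=E_ie_i-(e_i,0)$, so suppose that $E_ic=(e_i,0)$. The first three rows of $E_i$ form an invertible lower triangular matrix. Hence $c_j=0$ for $j<i$, and $c_i\ne0$. The last coordinate of $E_ic$ is then $-c_i\neq0$, a contradiction.

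Consequently $E_{i-1}z+tv_i$ lies in $\operatorname{im}E_i$ iff $t=f_i(z)$. Since $f_i\ge0$ on $W$, every convex $X\subseteq W$ satisfies

$$\operatorname{conv}(E_{i-1}X\cup\{v_i\})\cap E_iW=\operatorname{conv}(E_{i-1}X\cup\{v_i\})\cap\operatorname{im}E_i=E_iX.\tag{1}$$

In each of the vectors $v_i$ and $E_ie_j$, the first non-zero coordinate is positive. So some rational linear form $\omega$ is positive on all these vectors, for all rules of $\mathcal S$ at once. Fix a rational $\theta\in\Theta$. For a suitably small rational $\varepsilon>0$, the map $v\mapsto\omega(v)\theta+\varepsilon v$ is invertible and sends all these vectors into $\Theta$. Through this map we regard $W=E_0W$, the triangles $E_iW$ and the points $v_i$ as lying in $\Omega$. All their rational points are constructible.

*The TBox.* All names are natural. The TBox $\mathcal T_{\mathcal S}$ consists of the following parts.

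1. There are names $A,B_i,D_i$ for the seven points, with $\mathsf{cr}(A,D_i,B_i)$ for $i=1,2,3$.
2. For each rational point $p$ needed below, we fix a construction and use a fresh name $Z$ for each step. A hull of $X$ and $Y$ gives $X\sqsubseteq Z$ and $Y\sqsubseteq Z$. An intersection gives $X\sqcap Y\sqsubseteq Z$. The last name is called $Z_p$.
3. For each rational polygon $Q$ needed below, there is a fresh name $[Q]$, with $Z_p\sqsubseteq[Q]$ for each vertex $p$ of $Q$. Each variable of $\mathcal S$ is also a name.
4. Each choice gives $\mathsf{cr}(Z_p,U,Z_q)$ and $U\sqsubseteq Z$, with $U$ fresh. Each prohibition gives $Z\sqcap[Q]\sqsubseteq\bot$.
5. Each rule gives the following inclusions, with $H_1,\dots,H_4$ fresh and polygons $X_j$ replaced by their names:

$$\begin{gathered}X_1\sqcap\dots\sqcap X_n\sqsubseteq H_1\qquad [v_i]\sqsubseteq H_i\quad(i\le4)\\ H_i\sqcap[E_iW]\sqsubseteq H_{i+1}\quad(i\le3)\qquad H_4\sqcap[W]\sqsubseteq Z\end{gathered}$$

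*Proof of (1).* Take a model in $\mathbb R^n$, and write $\hat p=(1,p)$ for $p\in\mathbb R^n$. Choose $p\in A$ and $q_i\in B_i$. By the crossing assertions there are $\lambda_i>0$ such that $\hat p+\lambda_i\hat q_i$ represents a point of $D_i$. Consider the linear map given by $a\mapsto\hat p$ and $b_i\mapsto\lambda_i\hat q_i$. Its first coordinate is positive on $\Omega$, so it induces a map $\varphi:\Omega\to\mathbb R^n$. This map need not be injective, but it sends each open segment onto the open segment between the images of its ends (a single point if they coincide).

Replace every region by its preimage under $\varphi$. The preimages are convex, and they satisfy the Horn inclusions and the crossing assertions. The seven points lie in the corresponding preimages. By induction on the constructions, $p\in Z_p$ and $Q\subseteq[Q]$ for all named points and polygons.

Now intersect the variables with $W$. The choices and prohibitions hold by part 4. For a rule, put $X=X_1\cap\dots\cap X_n$. By part 5 and (1) we have $E_iX\subseteq H_i$ for each $i$, so $T(X)\cap W\subseteq Z$. Thus we have a solution.

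*Proof of (2).* Identify $\Omega$ with a tetrahedron in $\mathbb R^m$. Give each name from parts 1–3 its intended point or polytope, and give the variables their values in the solution. For each choice, let $U$ be a single point of $Z\cap(p,q)$. For each rule, put

$$H_i=\operatorname{conv}(E_{i-1}X\cup\{v_i\}).$$

All these regions are non-empty. By (1), all inclusions hold. Each crossing assertion concerns three collinear points, so Lemma 2(1) extends this interpretation to the copies of $\mathsf G$.

*Proof of (3).* Take a strict solution. For each variable $Z$, the left-hand sides of its rules and one witness for each of its choices form a compact subset of the interior of $Z$. Choose a polygon inside $Z$ whose interior is non-empty and contains this compact set. Left-hand sides only shrink, so these polygons again form a strict solution. The model from (2) is then polytopal. We call its regions *exact*.

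For the open model, write $X^\delta$ for the open $\delta$-neighbourhood of $X$ in $\mathbb R^m$. Interpret each variable and each name $[Q]$ by the $\delta$-neighbourhood of its exact region. Interpret $H_1,\dots,H_4$ in turn as the hull of what part 5 requires them to contain. These sets are open. By $(\ast)$, for small $\delta$ the prohibitions hold and each $H_i$ is as close to its exact region as we wish.

We check that $H_4\cap W^\delta\subseteq Z^\delta$. By strictness, the exact $H_4$ misses the compact set $W\setminus\operatorname{int}Z$, so it keeps some distance $\eta>0$ from it. Let $\delta<\eta/2$ be so small that the new $H_4$ is within $\eta/2$ of the exact one. A point of $H_4\cap W^\delta$ is within $\delta$ of some $w\in W$. This $w$ is at distance less than $\eta$ from the exact $H_4$, so $w\in Z$, as required.

Finally, with $\delta$ fixed, the remaining names depend on one another acyclically. Interpret $A$ and the $B_i$ by small open balls. Obtain the $D_i$ and the names $U$ from Lemma 2(2), and the names of part 2 by taking hulls and intersections. By $(\ast)$, all these open regions contain their exact regions and can be made arbitrarily close to them. In particular, we can ensure $Z_p\subseteq Q^\delta$ and $U\subseteq Z^\delta$ wherever this is required. ∎

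**Proof of Lemma 3.** Consider a deterministic counter machine, some of whose instructions read an input bit. Assign distinct primes to its states and counters, and let $k$ be their product. Encode a configuration as the prime of its state times the counter primes raised to the counter values.

The residue modulo $k$ determines the state and which counters are zero. So each step multiplies the code by a rational number that depends only on this residue and the bit read, and the result is an integer. This defines $\alpha$. We leave $\alpha$ undefined at halting states and at residues that encode no configuration. For non-reading instructions we define it only for $d=0$. Multiplying all values by a large power of an unused prime makes them at least $9$ and does not affect the simulation. Machines without input now give the first claim.

For the second claim, it is $\Sigma^1_1$-complete to decide whether a given oracle machine runs forever with some oracle $f:\mathbb N\to\mathbb N$ (Kleene's normal form; see Rogers 1967). Simulate it by a counter machine that reads $0^{f(0)}1\,0^{f(1)}1\dots$ and stores the values. It reads at least one new value per simulated step, and it halts if the oracle machine does. The resulting Conway system is recurrent iff a suitable $f$ exists. ∎

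**Caps.** For the next two proofs, let $J=\{h\ge\sigma^2\}\subseteq\mathbb R^2$. For a set $O\subseteq\mathbb R$ define

$$C(O)=\{(x,y): h(x,y)+(x-s)^2\ge\sigma^2\text{ for all }s\notin O\}.$$

Each condition describes the half-plane above the tangent to $J$ at abscissa $s$. Hence $C(O)$ is convex, $C(\emptyset)=J$, and

$$C(O)\cap C(O')=C(O\cap O').\tag{2}$$

Suppose that $O$ is a locally finite union of disjoint intervals $(c-\varrho,c+\varrho)$. Then $C(O)$ is the epigraph of the function obtained from $x^2+\sigma^2$ by replacing it, on each interval, with its tangents at the two ends. These tangents meet in the *apex*, which has abscissa $c$ and height $\sigma^2-\varrho^2$. Therefore

$$C(O)=\operatorname{conv}\big(J\cup\{\text{apexes of }O\}\big).\tag{3}$$

When we use a subset of $\mathbb R^2$ as the value of a variable, we mean its intersection with $W$.

**Proof of Proposition 2.** Take a solution. By (H1), $V$ contains points $(x_1,0)$ and $(0,y_1)$ with $x_1,y_1>0$. So $R$ contains the triangle $\Lambda=\{x/x_1+y/y_1\le1\}$, and $R'$ contains $W\setminus\Lambda$. The positive integers $n$ with $P_n\in\Lambda$ form a finite initial segment. For these $n$, induction and (H2) give $P_n\in G_n$.

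Suppose that the run on $00\dots$ is infinite. It is increasing, so there is a first $t$ with $P_{c_t}\notin\Lambda$. By (H3), $P_{c_t}\in S$. By (H4), $Y$ contains $P_{c_t},P_{c_t-1},\dots,P_1$, a contradiction.

Conversely, let $c_0<\dots<c_l$ be the complete run. Choose an integer $N>(c_l+2)^2+2$ and put

$$V=\{N-1\le x+y\le N+1\},\quad R=\{x+y\le N+2\},\quad R'=\{x+y\ge N-2\},$$

where $R'$ includes the segment at infinity. Then (H1) holds strictly.

Let $\mu\ge9$ be an integer that bounds $\alpha$, and let $n^*=\mu(N+3)$. Choose $\varepsilon>0$ with $\sigma^2+\varepsilon(n^*)^3<1/4$. For $I\subseteq\{1,\dots,n^*\}$, let $C[I]$ be the set $C(O)$ whose apexes have abscissae $n\in I$ and heights $-\varepsilon n^3$. The underlying intervals have radius less than $1/2$, so (2) gives $C[I]\cap C[I']=C[I\cap I']$. Put

$$S=C[\{c_0,\dots,c_l\}],\qquad G_j=C[\{n\le n^*: n\equiv j \!\!\pmod k\}].$$

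The points $P_{c_0}$ and $P_1$ are interior to $S$ and $G_1$, respectively.

The other rules of (H2) and (H3) apply a map $T_{a,b}$, with $a>1$ and $b\ge0$, to a set $C[I]\cap R$. This set lies in $C[I\cap[1,N+3]]$. For each $n\in I\cap[1,N+3]$, the target of the rule has an apex at $an+b$. The map sends $J$ into the interior of $J$. It sends the apex at $n$ to abscissa $an+b$ and height

$$-\varepsilon a^2n^3>-\varepsilon(an+b)^3,$$

which is an interior point of the target. By (3), these rules hold strictly.

Their left-hand sides are bounded, because $R$ is. We may therefore intersect $S$ and the $G_j$ with a large square $[0,H]^2$, which makes them compact and preserves strictness.

Finally, choose $\eta>0$ with $\eta H<\sigma^2$, and put $Y=\{x^2+\eta x\le y\le H+1\}$. By the choice of $N$, we have $S\cap R'\subseteq J\cap[0,H]^2$, which lies in the interior of $Y$. On $\{x\ge1\}$, the map $T_{1,-1}$ preserves heights and strictly decreases both $x$ and $y$. So it maps $Y\cap\{x\ge1\}$ into the interior of $Y$. Also $P_1\notin Y$. ∎

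**Proof of Proposition 3.** We first note two facts. The lower sides of $\Delta_s$ are the tangents to $J$ at $s\pm\rho$, and its upper side lies in $J$. So $\Delta_s$ contains $P_x$ whenever $|x-s|\le\rho-\sigma=1/4$. The triangle $\Delta$ contains $P_x$ for $0\le x\le\sigma$, and it misses $J$, since its points have height at most $\sigma^2/4$.

Take a solution. By (R4), $Y$ contains no $P_x$ with $x\geq 0$. By (R5), $S$ contains no $P_n$ with $n\in\mathbb N$. By (R1), $V_1$ contains a point $(u,0)$ with $0<u<1$, and hence the vertical ray above it. Then $(u,u)\in V_2$ and $(1,u)\in V_3$, so $P_u\in V_1\cap V_3$. Thus $P_{x_0}\in S$ for $x_0=Mc_0+2u$.

Suppose inductively that $P_{x_t}\in S$ and $|x_t-Mc_t|\le\mu$, so that $x_t\ge2$. Let $n$ be a multiple of $1/2$ with $|x_t-n|\le1/4$. By (R2), $P_{x_t}\in G_s$ for the index $s\equiv n\pmod K$. By (R3), $s$ is admissible, say $n\equiv Mj+d_t\pmod K$. The number $n-Mc_t-d_t$ is a multiple of $M$ and has absolute value at most $\mu+5/4<M$. So $n=Mc_t+d_t$ and $j\equiv c_t\pmod k$.

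Put $\xi_t=x_t-n$, $\alpha_t=\alpha(j,d_t)$ and $c_{t+1}=\alpha_tc_t$. Then $0<|\xi_t|\le1/4$. By (R3), $S$ contains $P_{x_{t+1}}$ for

$$x_{t+1}=\alpha_t(x_t-d_t)=Mc_{t+1}+\alpha_t\xi_t,$$

which continues the induction. We obtain an infinite run with $\alpha_t\xi_t=d_{t+1}+\xi_{t+1}$. If the $d_t$ were eventually $0$, the non-zero numbers $|\xi_t|$ would be unbounded. Hence $\Gamma$ is recurrent.

Conversely, take an infinite run with bits $d_t$ and multipliers $\alpha_t$, where infinitely many $d_t$ are $1$. Put

$$\xi_t=\sum_{i\ge1}\frac{d_{t+i}}{\alpha_t\cdots\alpha_{t+i-1}}\in(0,1/8],\qquad n_t=Mc_t+d_t,\qquad x_t=n_t+\xi_t.$$

Then $x_{t+1}=\alpha_t(x_t-d_t)$. Let $u=(d_0+\xi_0)/2$ and take

$$V_1=[(u,0),\infty_y],\qquad V_2=[(u,u),\infty_x],\qquad V_3=[P_0,(1,u)].$$

Thus $V_1\cap V_3=\{P_u\}$. For the other variables, take

$$\begin{gathered}S=C\Big(\bigcup_t(x_t-\sigma,x_t+\sigma)\Big),\qquad G_s=C\big((s-\rho,s+\rho)+K\mathbb Z\big),\\ Y=J,\qquad Y'=\{h>0\}\cup\{P_x:x\notin\mathbb Z\}.\end{gathered}$$

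The set $Y'$ is convex, because it arises from $\{h\geq0\}$ by deleting extreme points. By (3), $S=\operatorname{conv}(J\cup\{P_{x_t}:t\ge0\})$. Now (R1), (R2), (R4) and (R5) are immediate.

It remains to check (R3). The interval $(x_t-\sigma,x_t+\sigma)$ lies in $(n_t-\frac1{16},n_t+\frac3{16})$. It is therefore contained in the interval of radius $\rho$ around $n_t$, and it misses those around all other multiples of $1/2$. By (2) and (3),

$$S\cap G_s=\operatorname{conv}\big(J\cup\{P_{x_t}:n_t\equiv s\!\!\pmod K\}\big)\cap W.$$

If $s$ is not admissible, this set equals $Y$. Otherwise, the map in (R3) sends $J$ into $J$ and each of these points $P_{x_t}$ to $P_{x_{t+1}}$. ∎

## Proofs for Section 5

**Lemma 5.** *Let a polytope $Q$ be covered by finitely many convex sets $Y_j$. Outside finitely many polytopes of lower dimension, every point of $Q$ is interior to some $Y_j$, relative to the affine hull of $Q$.*

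*Proof.* Work inside the affine hull of $Q$, which we may assume has positive dimension. Discard the facets of $Q$. Let $p$ be interior to $Q$ but to no $Y_j$, and let $I=\{j:p\in\overline{Y_j}\}$.

Suppose that $\bigcap_{j\in I}\overline{Y_j}$ has an interior point $c$. For small $\varepsilon>0$, the point $p+\varepsilon(p-c)$ lies in some $Y_j$ with $j\in I$. Then $p$ is interior to $\overline{Y_j}$, and hence to the convex set $Y_j$, a contradiction. So the intersection, which contains $p$, lies in a hyperplane. There are only finitely many sets $I$. ∎

**Proof of Proposition 4.** Suppose that we ask whether $\mathcal T$ entails $C_0\sqsubseteq D_0$. Let $\mathsf{sub}$ be the set of subconcepts of the input, and let $\mathcal N$ consist of the natural ones.

*Removing roles.* A *type* is a subset of $\mathsf{sub}$ that respects $\top$, $\bot$, the Boolean connectives and the inclusions of $\mathcal T$. Call $t'$ an *$r$-successor* of $t$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{sub}$. A set $\mathcal W$ of types is *coherent* if some member contains $C_0$ but not $D_0$, and whenever $\exists r.C\in t\in\mathcal W$, some $r$-successor of $t$ in $\mathcal W$ contains $C$.

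An $m$-dimensional counter-model exists iff, for some coherent $\mathcal W$, the natural names have non-empty convex regions in $\mathbb R^m$ such that:

- (a) there are distinct points $p_t$, for $t\in\mathcal W$, with $p_t\in N$ iff $N\in t$, for all $N\in\mathcal N$;
- (b) for each $\tau\subseteq\mathcal N$ not of the form $t\cap\mathcal N$ with $t\in\mathcal W$, we have $\bigcap_{N\in\tau}N\subseteq\bigcup_{N\in\mathcal N\setminus\tau}N$.

Indeed, the types realized in a counter-model form such a set. Conversely, give $p_t$ the type $t$. Give every other point a type in $\mathcal W$ that agrees with it on $\mathcal N$, which exists by (b). Interpret non-natural names according to the types, and roles by the successor relations. Induction on concepts shows that each point has its assigned type.

For polytopes with a given number of vertices in a given dimension, (a) and (b) form a first-order sentence over the real field. By Tarski's decision procedure, this gives the $\Sigma^0_1$ bound.

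*Countable certificates.* For the general case, consider for each natural name $A$ an increasing chain of non-empty polytopes $A_0\subseteq A_1\subseteq\cdots$. Let $N_n$ be the value of $N\in\mathcal N$ when each name $A$ denotes $A_n$. When $A$ denotes $\bigcup_nA_n$, the value of $N$ is $\bigcup_nN_n$.

Define *$\tau$-certified* polytopes by recursion on dimension. The empty set is $\tau$-certified. A non-empty polytope $Q$ is $\tau$-certified if there are finitely many $\tau$-certified polytopes of lower dimension such that every point of $Q$ outside them is interior, relative to the affine hull of $Q$, to some $N_l$ with $N\notin\tau$. Consider the condition:

- (b′) for each $\tau$ as in (b) and each $n$, the polytope $Q_{n,\tau}=[-n,n]^m\cap\bigcap_{N\in\tau}N_n$ is $\tau$-certified.

Clearly (b′) implies (b) for the unions of the chains.

The existence of chains satisfying (a) and (b′) is a $\Sigma^1_1$ statement, uniformly in $m$. The chains, the points $p_t$ and the exceptional polytopes are given by countably many reals. By compactness, the covering condition says that for each $i\ge1$ there is an $l$ such that the relative interiors of the sets $N_l$, $N\notin\tau$, cover all points of $Q$ at distance at least $1/i$ from the exceptional polytopes. For given $i$ and $l$, this is a first-order statement about finitely many reals. By quantifier elimination it is arithmetical in them.

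It remains to extract chains from regions that satisfy (a) and (b). We build $A_n\subseteq A$ in stages. A *task* is a polytope contained in the region of some $N\in\mathcal N$, and it is *completed* once it lies in $N_n$. By induction on $N$, any task can be completed by adding finitely many points of the original regions to the current polytopes.

Start with one point from each $A$ and with the tasks $\{p_t\}\subseteq N$ for $N\in t\cap\mathcal N$. At stage $n$, condition (b) shows that $Q_{n,\tau}$ is covered by the regions $N\notin\tau$. Apply Lemma 5 to it, and recursively to the exceptional polytopes. Each open part is covered by the interiors of countably many polytopes, each lying in one region $N\notin\tau$. These are countably many new tasks, and their completion makes $Q_{n,\tau}$ $\tau$-certified.

Complete one task per stage, scheduling them so that every task is eventually reached. The resulting chains satisfy (b′). They also satisfy (a), since $N_n\subseteq N$ for all $n$.

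This proves the bound in fixed dimension. In free dimension, we additionally quantify over $m$. ∎
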